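\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}

\def\rset{\mathbb R}
\def\PP{\mathbb P}
\def\Id{\mathbb I}
\newcommand{\seq}[1]{\left\langle#1\right\rangle}
\newcommand{\eqdef}{\ensuremath{\stackrel{\mathrm{def}}{=}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[On the error of thresholded sparse Bayesian learning]{On the estimation error of thresholded sparse Bayesian learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short proof of the theorem of \cite{yee15} that, for orthogonal designs, hard-thresholded sparse Bayesian learning estimates an $s$-sparse vector in $\rset^p$ with error of order $\sigma\sqrt{s\log(p)/n}$. Here $n$ is the number of observations and $\sigma$ is the noise level. We round each squared noise coordinate to an integer on a suitable scale, and apply one union bound. The only probabilistic estimate needed is the tail bound for a single Gaussian variable. The proof yields the constant of the original theorem, under slightly weaker assumptions and with a smaller failure probability.
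\end{abstract}

\maketitle

\section{Introduction}
Sparse Bayesian learning (SBL, \cite{tipping01,faul02}) is an empirical Bayes approach to variable selection. Where the lasso of \cite{tib96} penalizes the regression coefficients, SBL gives each of them a centered Gaussian prior and fits the prior variances by marginal likelihood. Its sparsity in the absence of noise was studied by \cite{wipf04}. With noise, \cite{yee15} showed that SBL retains a fixed proportion of the irrelevant variables, even for orthogonal designs; see also \cite{rudy20}. Yee and Atchad\'e therefore thresholded the fitted variances. Their main result (Theorem 4 of the arXiv version) bounds the squared error of the resulting estimator by an explicit multiple of $\sigma^2s\log(p)/n$, except on an event whose probability is exponentially small in the sparsity $s$.

The difficulty of the theorem lies in this probability. The textbook analysis of thresholding (e.g. \cite{rigollet23}, Theorem 2.11) works on the event that no noise coordinate exceeds the threshold. For thresholds of order $\sqrt{\log p}$ the complement of that event is only polynomially small in $p$, however large $s$ is. A proof must therefore allow false selections and account for their cost. For the lasso, \cite{bellec16} obtain failure probabilities exponentially small in $s$ from Gaussian concentration. Their argument uses the Lipschitz dependence of the fit on the data, whereas thresholded SBL is discontinuous. The only proof of the theorem that we know is the original one, which treats two sums separately. On the support of the signal it combines a moment bound of \cite{teicher84} with Bernstein's inequality. Off the support it estimates the Laplace transform of a truncated chi-square variable, at a point tuned to $s$ and $p$.

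We replace both arguments by a single count. To each coordinate we attach an integer $K_j$ that measures the size of its noise. The error bound holds whenever $\sum_jK_j<s$, and there are at most $p^s$ ways of distributing $s$ units among $p$ coordinates. This way of bounding a sum of variables with geometric tails is known: it is the witness sequence argument found, for instance, in \cite{kuszmaul25}, Proposition 7. Our contribution is the reduction of the whole error, on and off the support, to one such sum, with no loss in the constant.

Section \ref{sec:main} describes the estimator and states the theorem. Section \ref{sec:conclusion} comments on the scope of the argument. The proofs, which rely on no result from the works cited, are in Section \ref{sec:proofs}.

\section{Sparse Bayesian learning of orthogonal regression models}\label{sec:main}
Let $X\in\rset^{n\times p}$ be a deterministic matrix with columns $x_1,\ldots,x_p$, and let $\beta_\star\in\rset^p$ have exactly $s$ non-zero components. We write $\|\cdot\|$ for the Euclidean norm, and work under the assumptions of \cite{yee15}.

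\begin{assumption}\label{A1}
The observation is $Y=X\beta_\star+\epsilon$, where $\epsilon\sim\textbf{N}(0,\sigma^2\Id_n)$ and $\sigma>0$ is known.
\end{assumption}

\begin{assumption}\label{A2}
The columns of $X$ are non-zero and pairwise orthogonal.
\end{assumption}

That the columns are non-zero is implicit in the original statement, whose threshold and constant both involve division by $\|x_j\|^2$.

For $\gamma\in[0,\infty)^p$, SBL uses the model $Y\mid\beta\sim\textbf{N}(X\beta,\sigma^2\Id_n)$ with independent priors $\beta_j\sim\textbf{N}(0,\gamma_j)$. A zero variance stands for a point mass at $0$. In this model $(\beta,Y)$ is a centered Gaussian vector, the covariance of $\beta_j$ with $Y$ is $\gamma_jx_j'$, and the covariance matrix of $Y$ is
\[C_\gamma\eqdef\sigma^2\Id_n+\sum_{j=1}^p\gamma_jx_jx_j'.\]
The posterior mean $m(\gamma)$ and the marginal log-likelihood $\ell(\gamma)$ (up to an additive constant) are thus given by
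\begin{equation}\label{eq:def}
m_j(\gamma)=\gamma_jx_j'C_\gamma^{-1}Y,\qquad
\ell(\gamma)=-\frac12\log\det C_\gamma-\frac12Y'C_\gamma^{-1}Y.
\end{equation}
The SBL estimator is $m(\hat\gamma_n)$, where $\hat\gamma_n$ maximizes $\ell$ over $[0,\infty)^p$.

\subsection{The thresholded estimator and its explicit form}
Given $z_\star>0$, the estimator of \cite{yee15} is
\begin{equation}\label{eq:thres}
\tilde\beta_n\eqdef m(\tilde\gamma_n),\qquad\mbox{where}\quad
\tilde\gamma_{n,j}\eqdef\hat\gamma_{n,j}\,\mathbf{1}_{\{\hat\gamma_{n,j}>\sigma^2z_\star/\|x_j\|^2\}}.
\end{equation}
For orthogonal designs it can be computed one coordinate at a time.

\begin{proposition}\label{prop1}
Under H\ref{A2}, $\ell$ has a unique maximizer, and $\tilde\beta_{n,j}=\sigma\eta(W_j)/\|x_j\|$ for every $j$, where
\[W_j\eqdef\frac{\seq{x_j,Y}}{\sigma\|x_j\|},\qquad
\eta(w)\eqdef\begin{cases}w-1/w&\mbox{if }w^2>1+z_\star,\\ 0&\mbox{otherwise.}\end{cases}\]
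\end{proposition}
\begin{proof}See Section \ref{proof:prop1}.\end{proof}

This calculation is not new (see \cite{faul02,aravkin13,yee15}), and $w-1/w$ is the shrinkage of the nonnegative garrote of \cite{breiman95}. We include the derivation so that the proof starts from the definition (\ref{eq:thres}).

\subsection{The error bound}

\begin{theorem}\label{thm1}
Let H\ref{A1}--\ref{A2} hold, with $p\geq3$ and $s\geq1$. Take $z_\star=c_0\log p$ with $c_0\geq2$, and put $c=\min_j\|x_j\|^2/n$ and $M=4(2+c_0)/c$. Then
\begin{equation}\label{eq:main}
\PP\left[\|\tilde\beta_n-\beta_\star\|^2>M\frac{\sigma^2s\log p}{n}\right]
\leq\max\left(p^{-c_0s/4},\;e^{-s}p^{-(c_0/2-1)s}\right).
\end{equation}
\end{theorem}
\begin{proof}See Section \ref{proof:thm1}.\end{proof}

The theorem of \cite{yee15} assumes $c_0>2$ and $\log s\geq1$, so that $p\geq s\geq3$. It has the same constant $M$, and its failure probability $p^{-c_0s/8}+e^{-s}$ is larger than the right-hand side of (\ref{eq:main}). It is therefore contained in Theorem \ref{thm1}. For $c_0>2$, the bound (\ref{eq:main}) also tends to zero when $p\to\infty$ with $s$ fixed, which the original bound does not.

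\begin{remark}
The last step of the proof in the arXiv version of \cite{yee15} sets $\kappa=\log s/(c_0\log p)$ and evaluates $p^{c_0\kappa}/\kappa$ as $s\log p/(c_0\log s)$. The value is in fact $c_0s\log p/\log s$. After correction, that step gives the constant $4(1+c_0+c_0/\log s)/c$, which exceeds $M$ when $\log s<c_0$. Theorem \ref{thm1} shows that the stated constant is nevertheless valid.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
The error bound for thresholded SBL follows from one deterministic inequality and one union bound. The function $\eta$ enters the proof only through the two properties (\ref{eq:eta}) below, which are of a kind familiar in the analysis of thresholding rules (see e.g. \cite{johnstone04}). Hence (\ref{eq:main}) also holds when $\eta$ is replaced by hard or soft thresholding at level $\sqrt{1+z_\star}$.

Orthogonality is used to separate the coordinates of the problem and to make their noise terms independent. The extension to correlated designs, raised by \cite{yee15}, is not addressed by our argument.

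\section{Proofs}\label{sec:proofs}
\subsection{Proof of Proposition \ref{prop1}}\label{proof:prop1}
\begin{proof}
Put $r_j=1+\gamma_j\|x_j\|^2/\sigma^2\in[1,\infty)$. By H\ref{A2}, $C_\gamma x_j=\sigma^2r_jx_j$, and $C_\gamma$ acts as multiplication by $\sigma^2$ on the orthogonal complement of the columns. So (\ref{eq:def}) becomes
\[m_j(\gamma)=\frac{\sigma}{\|x_j\|}\left(1-\frac1{r_j}\right)W_j,\qquad
-2\ell(\gamma)=A+\sum_{j=1}^p\left(\log r_j+\frac{W_j^2}{r_j}\right),\]
where $A$ does not depend on $\gamma$. The $j$-th summand has derivative $(r_j-W_j^2)/r_j^2$, so its unique minimizer on $[1,\infty)$ is $r_j=\max(1,W_j^2)$. The thresholding in (\ref{eq:thres}) keeps $r_j=W_j^2$ if $W_j^2>1+z_\star$, and sets $r_j=1$ otherwise. Substituting in $m_j$ gives the formula.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}\label{proof:thm1}
\begin{proof}
By H\ref{A1}--\ref{A2}, $W_j=\theta_j+Z_j$, where $\theta_j=\|x_j\|\beta_{\star,j}/\sigma$ and the variables $Z_j=\seq{x_j,\epsilon}/(\sigma\|x_j\|)$ are independent $\textbf{N}(0,1)$. With $D_j\eqdef(\eta(W_j)-\theta_j)^2$, Proposition \ref{prop1} gives $\|\tilde\beta_n-\beta_\star\|^2\leq\frac{\sigma^2}{cn}\sum_jD_j$. Define
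\[v\eqdef\min\left(2\log p+\frac{z_\star}{2},\;z_\star+2\right),\qquad
K_j\eqdef\left\lfloor\frac{1+Z_j^2}{v}\right\rfloor.\]
Since $\log p\geq1$ and $z_\star\geq2$, we have $v\geq3$.

\medskip
\noindent\textit{Step 1: the error bound holds if $\sum_jK_j<s$.}
From the definition of $\eta$,
\begin{equation}\label{eq:eta}
(\eta(w)-w)^2\leq1+z_\star,\qquad \eta(w)^2\leq w^2\,\mathbf{1}_{\{w^2>1+z_\star\}}.
\end{equation}
The first inequality shows that for every $j$,
\[D_j\leq2(1+z_\star)+2Z_j^2\leq2z_\star+2v+2vK_j.\]
When $\theta_j=0$, the second improves this to $D_j\leq2vK_j$. Indeed, either $D_j=0$, or $1+Z_j^2>z_\star+2\geq v$, in which case $K_j\geq1$ and $D_j\leq Z_j^2\leq v(K_j+1)\leq2vK_j$. Exactly $s$ of the $\theta_j$ are non-zero. So if $\sum_jK_j<s$, then
\[\sum_{j=1}^pD_j\leq s(2z_\star+2v)+2v\sum_{j=1}^pK_j\leq s(2z_\star+4v)\leq4(2+c_0)s\log p,\]
where the last step uses $4v\leq8\log p+2z_\star$. This gives $\|\tilde\beta_n-\beta_\star\|^2\leq M\sigma^2s\log(p)/n$.

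\medskip
\noindent\textit{Step 2: the probability that $\sum_jK_j\geq s$.}
Recall that $\PP[|Z_j|\geq t]\leq\sqrt{2/\pi}\;t^{-1}e^{-t^2/2}$ for $t>0$. For an integer $k\geq1$, we take $t^2=kv-1\geq2$ and obtain
\[\PP[K_j\geq k]=\PP[Z_j^2\geq kv-1]\leq\sqrt{e/\pi}\;e^{-kv/2}\leq e^{-kv/2}.\]
The bound $\PP[K_j\geq k]\leq e^{-kv/2}$ is trivial for $k=0$.

If $\sum_jK_j\geq s$, there are integers $0\leq k_j\leq K_j$ with $\sum_jk_j=s$. A vector of non-negative integers with sum $s$ is a sum of $s$ standard basis vectors of $\rset^p$, so there are at most $p^s$ such vectors. A union bound over them, together with independence, gives
\[\PP\Big[\sum_{j=1}^pK_j\geq s\Big]\leq\sum_{k_1+\cdots+k_p=s}\;\prod_{j=1}^p\PP[K_j\geq k_j]\leq\left(pe^{-v/2}\right)^s.\]
Since $pe^{-v/2}=\max\left(p^{-c_0/4},\,e^{-1}p^{1-c_0/2}\right)$, this proves (\ref{eq:main}).
\end{proof}

\end{document}
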